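\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Anchored Bayesian Adaptation: Exact Regret of Changepoint-Aware Dynamics Learning under Feedback and Structured Shifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A robot that learns its dynamics online pays twice for an abrupt shift: it must notice the shift, and it must identify the new regime. We determine both costs in the model of ARCADE, where a $d\times\ell$ linear decoder acts on frozen features and changes at most $\kappa$ times in $T$ steps. The regret bound stated there is $\cO(\log T+\kappa\ell\log T)$. We prove that the minimax regret has leading term $[(\kappa+1)\ell\tr\Sigma+2\kappa\|\Sigma\|_{\rm op}]\log(T/(\kappa+1))$, where $\Sigma$ is the sub-Gaussian covariance proxy of the noise. Features and change times may be generated by arbitrary feedback, and no excitation is required. For isotropic noise we go further and determine the regret against the true dynamics, up to a \emph{constant per regime}, for \emph{every} symmetric set of admissible jumps within the decoder ball. This gives the exact price of small, sparse and low-rank shifts. The upper bounds come from a new update that couples a Bayesian mixture to a single anchor decoder. For unrestricted jumps in fixed dimension, a polylogarithmic beam suffices.
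\end{abstract}

\section{Introduction}

The dynamics of a deployed robot can change from one control step to the next, for instance when a payload is released. A common response is to learn features offline and refit only a linear decoder during operation~\cite{neuralfly}. In ARCADE, Yadav, Das, Song, Kaski and Pan~\cite{arcade} make this refit aware of changepoints by running Bayesian linear regression along a beam of changepoint histories. Their main theorem states a squared-loss regret of $\cO(\log T+\kappa\ell\log T)$ for $\ell$ features and $\kappa$ shifts.

A rate of this form leaves three questions open. The first is what multiplies the logarithm. In the general theory of switching regression it is the squared range of the data, which for an accurately sensed robot is far larger than the noise variance. The second is whether feedback makes learning harder, since a controller may leave some feature directions unexcited for a long time. The third is whether every shift must cost as much as learning the whole decoder, when a physical event often changes only a few parameters.

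We answer these questions with an \emph{anchored} Bayesian update. Alongside its hypotheses, the learner keeps one decoder, the anchor, which makes all predictions. Each Bayesian update receives a linear tilt that limits how far the posterior mean moves away from the anchor. As a result, the range of the signal is paid for once per shift, and only the noise multiplies the logarithm. Lower bounds with deterministic features and Gaussian noise show that the resulting constants are optimal.

Our contributions are the following, with $n=T/(\kappa+1)$:
\begin{itemize}
\item \emph{Exact regret under feedback.} Each regime costs $\ell\tr\Sigma\,\log n$, and each unknown change time costs $2\|\Sigma\|_{\rm op}\log n$. These constants hold against the true decoders and against the best decoders in hindsight (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
\item \emph{Exact regret for general jump sets.} Under isotropic noise, a weighted count of lattice points gives the cost of a shift up to an additive constant (Theorem~\ref{thm:structured}). For shifts with a bounded number of free parameters, the coefficient $\kappa\ell$ is replaced by one that is additive in $\kappa$ and $\ell$.
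\item \emph{Guarantees for deployment.} The bounds for unrestricted jumps survive pruning to a polylogarithmic beam (Lemma~\ref{lem:beam}). Their leading term survives freezing the model over a planning horizon (Corollary~\ref{cor:mpc}).
\end{itemize}

\subsection{Related Works}

ARCADE builds on Bayesian online changepoint detection~\cite{adams,fearnhead} and on beam search with tempered priors~\cite{li}. Its regret proof compares the beam with the true changepoint history, but does not show that this history remains in the beam. With a beam of size one the regret can be linear (Appendix~\ref{app:discussion}). We therefore keep its model and change its algorithm.

For bounded individual sequences, logarithmic regret per switch is known for linear prediction~\cite{kozat} and for exp-concave losses~\cite{hazan,gyorgy}. The coefficient of the logarithm in these bounds scales with the squared range of the data. The closest stochastic result is due to Gafni, Iyengar and Zeevi~\cite{gafni}. For tracking a piecewise-constant mean of range $L$, they prove an upper bound $\cO(\sigma^2(\kappa+1)\log T+\kappa L^2)$ and a lower bound $\Omega(\sigma^2(\kappa+1)\log n)$. Their model has no features. For self-tuning regulation, Madhusudanarao and Singh~\cite{madhu} obtain regret $\cO((\kappa+1)\log T)$ under detectability and dwell-time conditions. Neither paper determines the leading constant.

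Under logarithmic loss, it is classical that a parameter costs half a logarithm and a change time costs a full one~\cite{merhav,shamir}. For continuous-time observations in white Gaussian noise, logarithmic loss translates exactly into squared error~\cite{duncan,no}. Together these facts suggest our leading term in the isotropic case, and we use the same translation for our lower bounds. They do not yield our upper bounds, because in discrete time the mean of a good predictive density need not be a good point prediction. The standard analysis of averaged exponential weights handles this by adding a multiple of the squared range to the temperature $2\sigma^2$~\cite{juditsky}. The anchor removes that addition.

Several of our tools are borrowed. Adding a quadratic function of the mixture mean to an entropic objective is the idea of $Q$-aggregation~\cite{dai}. Projection for tracking appears in~\cite{herbster}, mixing over switching rates in~\cite{vovk}, Gaussian linearization of quadratic forms in~\cite{hsu}, and the link between metric entropy and cumulative risk in~\cite{yangbarron}. Our pruning combines functional pruning~\cite{maidstone} with merging by rank~\cite{bentley}; see~\cite{bagel} for another way of merging changepoint hypotheses.

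\section{Methodology}

As in~\cite{arcade}, let $z_k=\phi(x_k,u_k)\in\mathbb{R}^\ell$ be the frozen features and $\delta_k=x_{k+1}-f_{\rm nom}(x_k,u_k)\in\mathbb{R}^d$ the residual. We absorb the offline decoder into $f_{\rm nom}$ and consider
\[
\delta_k=\theta_kz_k+\epsilon_k,\qquad \|z_k\|\le R,\qquad \theta_k\in\cB:=\{\theta\in\mathbb{R}^{d\times\ell}:\|\theta\|\le B\}.
\]
Unmarked norms and inner products are Euclidean or Frobenius, and $\|A\|_V^2=\tr(AVA^\top)$. Some bound on the decoders is necessary, since otherwise one shift can cost arbitrarily much.

\subsection{Environments and Regret}

An \emph{environment} is such a process with a filtration $(\cF_k)$ for which $z_k$ and $\theta_k$ are $\cF_{k-1}$-measurable, $\epsilon_k$ is $\cF_k$-measurable, and
\begin{equation}\label{eq:subg}
\E[e^{\ip{\xi}{\epsilon_k}}\mid\cF_{k-1}]\le e^{\xi^\top\Sigma\xi/2}\quad(\xi\in\mathbb{R}^d),\qquad \Sigma=\operatorname{diag}(\sigma_1^2,\dots,\sigma_d^2)\succ0.
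\end{equation}
For $0\le\kappa<T$, let $\cG_\kappa$ be the set of paths in $\cB^T$ with at most $\kappa$ changes. We assume $\theta_{1:T}\in\cG_\kappa$ and write
\[
n=\frac{T}{\kappa+1},\qquad L=BR,\qquad s=\tr\Sigma,\qquad \sigma^2=\max_j\sigma_j^2 .
\]
A predictor outputs $\hat\delta_k$ from $z_{1:k}$ and $\delta_{1:k-1}$. Its regrets against the true path and against the best path in hindsight are
\[
\Reg_T=\sum_{k=1}^T\big(\|\delta_k-\hat\delta_k\|^2-\|\epsilon_k\|^2\big),\qquad
\overline{\Reg}_T=\sum_{k=1}^T\|\delta_k-\hat\delta_k\|^2-\min_{\vartheta\in\cG_\kappa}\sum_{k=1}^T\|\delta_k-\vartheta_kz_k\|^2 .
\]
The second is the criterion of~\cite{arcade}. We have $\Reg_T\le\overline{\Reg}_T$ and $\E\,\Reg_T=\E\sum_k\|\hat\delta_k-\theta_kz_k\|^2$. Let $\cR^\star\le\overline{\cR}^\star$ be the minimax expected values of the two regrets, with the infimum over predictors and the supremum over environments.

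\subsection{Online Adaptation}

\paragraph{Anchored Bayesian Formulation}
The learner holds an anchor $w\in\cB$ and finitely many hypotheses $h$. Each has a weight $p_h>0$, a center $\mu_h\in\mathbb{R}^{d\times\ell}$ and an $\ell\times\ell$ matrix $V_h\succ0$, with $\sum_hp_h\le1$. Dropping the time index, the prediction is $\hat\delta=wz$.

After observing $\delta$, put $V_h^+=V_h+zz^\top$ and $b_h=s\log(1+z^\top V_h^{-1}z)$. For a tilt $\Xi\in\mathbb{R}^{d\times\ell}$, define
\[
F_h(\vartheta)=\|\vartheta-\mu_h\|_{V_h}^2+\|\delta-\vartheta z\|^2+2\ip{\Xi}{\vartheta}+b_h,\qquad q_h=\min_\vartheta F_h(\vartheta).
\]
The minimizers, the new weights and the new mean are
\begin{equation}\label{eq:update}
\mu_h^+=(\mu_hV_h+\delta z^\top-\Xi)(V_h^+)^{-1},\qquad
p_h^+=\frac{p_he^{-q_h/(2\sigma^2)}}{\sum_rp_re^{-q_r/(2\sigma^2)}},\qquad
\bar\mu=\sum_hp_h^+\mu_h^+ .
\end{equation}
For $\Xi=0$ and $\Sigma=\sigma^2I$, this is Bayesian linear regression with marginal-likelihood scoring. We instead fix an anchor strength $a\ge2$ and choose $\Xi$ so that
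\begin{equation}\label{eq:tilt}
\Xi=\Delta\Gamma,\qquad \Delta:=\bar\mu-w,\qquad \Gamma:=aR^2I-zz^\top\succ0 .
\end{equation}
The new anchor $w^+$ is the projection of $\bar\mu$ onto $\cB$.

Equation~\eqref{eq:tilt} has exactly one solution. Indeed, $q_h$ is a concave quadratic in $\Xi$ with gradient $2\mu_h^+$. Hence~\eqref{eq:tilt} is the first-order condition for the smooth, strongly convex function
\begin{equation}\label{eq:dual}
\Xi\mapsto2\sigma^2\log\sum_hp_he^{-q_h/(2\sigma^2)}+2\ip{\Xi}{w}+\|\Xi\|^2_{\Gamma^{-1}} .
\end{equation}

\medskip
\textit{Can a point prediction keep the Bayesian temperature $2\sigma^2$, however large the signal is?}
\medskip

To answer this, we measure progress toward a decoder $\vartheta$ by
\[
\Phi(h,\vartheta)=2\sigma^2\log(1/p_h)+\|\vartheta-\mu_h\|_{V_h}^2+aR^2\|\vartheta-w\|^2,
\]
and write $\Phi^+$ for the same expression after the update.

\begin{lemma}[One-Step Inequality]\label{lem:step}
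At each step $k$ there is an $\cF_k$-measurable $X>0$ with $\E[X\mid\cF_{k-1}]\le1$ such that, simultaneously for all $h$ and all $\vartheta\in\cB$,
\begin{align*}
\|\delta-\hat\delta\|^2-\|\delta-\vartheta z\|^2\le{}&\Phi(h,\vartheta)-\Phi^+(h,\vartheta)+b_h+2\sigma^2\log X\\
&+2R\|\Delta\|\,\|(\vartheta-\theta)z\|-(a-2)R^2\|\Delta\|^2 .
\end{align*}
\end{lemma}

For the true decoder $\vartheta=\theta$, the last line is nonpositive. The only price of the anchor is then its term in $\Phi$, which telescopes within a regime and rises by at most $4aL^2$ at a shift.

\paragraph{Changepoint-Aware Posterior}
Each hypothesis carries an index $i\in\{0,\dots,\lfloor\log_2T\rfloor\}$, which sets its changepoint probability $\pi_i=2^i/(T+2^i)$. A \emph{newborn} hypothesis has $\mu=0$ and $V=\alpha I$, where $\alpha=\ell s/B^2$. Initially $w=0$, and each index $i$ has one newborn of weight $2^{-i-1}$.

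Between steps the learner \emph{branches}. If the hypotheses of index $i$ have total weight $P_i$, their weights are multiplied by $1-\pi_i$, and a newborn of index $i$ and weight $\pi_iP_i$ is added. The procedure, given as Algorithm~\ref{alg}, does not use $\kappa$.

\paragraph{Adaptive Regret under Nonstationarity}
We now turn to the question behind the main theorem of~\cite{arcade}.

\medskip
\textit{What is the least possible cost of not knowing the regimes?}
\medskip

Define
\[
\Lambda_\kappa=(\kappa+1)\ell s\log\Big(1+\frac{nL^2}{\ell^2s}\Big)+2\kappa\sigma^2\log n,\qquad
U_\kappa(a)=\Lambda_\kappa+(\kappa+1)(7\ell s+4aL^2).
\]

\begin{theorem}[Adaptive Regret under Arbitrary Feedback]\label{thm:upper}
For every $\kappa$ and every environment, Algorithm~\ref{alg} satisfies the following.
\begin{enumerate}
\item If $a\ge2$, then $\E\,\Reg_T\le U_\kappa(a)$, and $\Pr(\Reg_T>U_\kappa(a)+2\sigma^2x)\le e^{-x}$ for all $x>0$.
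\item If $a\ge3$, then $\E\,\overline{\Reg}_T\le\big(1+\frac{16}{a-2}\big)U_\kappa(a)$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Matching Lower Bound]\label{thm:lower}
Let $s_-=\sum_{j:\sigma_j<\sigma}\sigma_j^2$. Even with deterministic features and independent $\cN(0,\Sigma)$ noise,
\[
\cR^\star\ge\Lambda_\kappa-(\kappa+1)\Big[36\ell s+3L^2+2\sigma^2\log\Big(1+\frac{\sigma^2}{L^2}\Big)+s_-\log\big(d\log(en)\big)\Big].
\]
\end{theorem}

Fix $(d,\ell,\Sigma,B,R)$. Uniformly in $T$ and $\kappa$ with $n\ge3$, the two theorems give
\begin{equation}\label{eq:main}
\cR^\star=\big[(\kappa+1)\ell\tr\Sigma+2\kappa\|\Sigma\|_{\rm op}\big]\log n+\cO\big((\kappa+1)\log\log n\big).
\end{equation}
For isotropic noise $s_-=0$, and the remainder is $\cO(\kappa+1)$. Taking $a=3+\sqrt{\log n}$ shows that $\overline{\cR}^\star$ has the same leading term, with remainder $\cO((\kappa+1)\sqrt{\log n})$.

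Thus feedback and lack of excitation cost nothing at leading order. Identifying a regime costs the sum of the noise variances, whereas locating a shift costs only the largest one. An additive term of order $(\kappa+1)L^2$ is unavoidable, since the environment can give a signal of size $L$ an independent random sign in each of the first $\kappa+1$ steps.

\paragraph{Structured Shifts}
The class $\cG_\kappa$ lets every shift replace the whole decoder, which is pessimistic for most physical events.

\medskip
\textit{How much is saved if the possible jumps are known to be small, sparse or of low rank?}
\medskip

Let $\cD\subseteq\cB$ be any set with $0\in\cD=-\cD$. Write $\cR^\star(\cD)$ for the minimax value of $\E\,\Reg_T$ over environments that also satisfy $\theta_{k+1}-\theta_k\in\cD$ for all $k$. With $\|\cdot\|_\infty$ the largest absolute entry, define
\[
\mathcal{Z}_n=\big\{v\in\mathbb{Z}^{d\times\ell}:\|v-\sqrt n\,u\|_\infty\le\tfrac12\text{ for some }u\in\cD\big\},\qquad
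W_n(\cD)=\sum_{v\in\mathcal{Z}_n}(1+\|v\|^2).
\]

\begin{theorem}[Exact Regret for Every Jump Set]\label{thm:structured}
Let $\Sigma=\sigma^2I$. There is a constant $C$, depending only on $(d,\ell,\sigma,B,R)$, such that for all $T$, $\kappa$ and $\cD$ as above,
\[
\big|\cR^\star(\cD)-\sigma^2d\ell\log n-2\kappa\sigma^2\log W_n(\cD)\big|\le C(\kappa+1).
\]
\end{theorem}

The lattice points represent the jumps that $n$ observations can tell apart. The weight $1+\|v\|^2$ counts the distinguishable times at which the jump $v/\sqrt n$ could have occurred. No regularity of $\cD$ is needed, and $\cD$ may depend on $T$.

For example, let $\cD$ be the part of a symmetric cone with norm at most $\rho\le B$. Suppose the unit ball of the cone has $\varepsilon$-covering numbers of order $\varepsilon^{-q}$, with $q\ge1$. Then $W_n(\cD)$ has order $(1+n\rho^2)^{q/2+1}$. Table~\ref{tab} lists some consequences. A change of unknown size along one known direction has a logarithmic cost that does not depend on $d$ or $\ell$.

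\begin{table}[h]
\centering
\caption{Minimax cost of one shift under isotropic noise, up to an additive constant}
\label{tab}
\begin{tabular}{ll}
\toprule
\textbf{Admissible jumps} & \textbf{Cost per shift}\\
\midrule
Norm at most $\rho$ & $(d\ell+2)\,\sigma^2\log(1+n\rho^2)$\\
Norm at most $\rho$, rank at most $r$, $1\le r\le\min(d,\ell)$ & $(r(d+\ell-r)+2)\,\sigma^2\log(1+n\rho^2)$\\
Norm at most $\rho$, at most $q$ nonzero entries, $1\le q\le d\ell$ & $(q+2)\,\sigma^2\log(1+n\rho^2)$\\
A fixed finite set with a nonzero element & $2\sigma^2\log n$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Hypothesis Pruning}
Branching creates $\cO(\log T)$ hypotheses per step, and almost all of them can be discarded.

\begin{lemma}[Polylogarithmic Beam]\label{lem:beam}
Fix $(d,\ell,\Sigma,B,R)$. With the deterministic pruning rules of Appendix~\ref{app:beam}, Algorithm~\ref{alg} keeps $(\log T)^{\cO(d\ell)}$ hypotheses as $T\to\infty$. Theorem~\ref{thm:upper} and Corollary~\ref{cor:mpc} hold unchanged.
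\end{lemma}

\section{Anchored Models in MPC}

\begin{algorithm}[h]
\caption{Anchored Changepoint-Aware Adaptation}
\label{alg}
\KwIn{Horizon $T$, bounds $B,R$, noise levels $s,\sigma^2$, anchor strength $a\ge2$}
Set $w_1=0$ and create one newborn of weight $2^{-i-1}$ for each index $i$\;
\For{$k=1$ \KwTo $T$}{
Pass the model $f_{\rm nom}+w_k\phi$ to the controller\;
Observe $z_k$, predict $\hat\delta_k=w_kz_k$, and observe $\delta_k$\;
Find the minimizer $\Xi$ of~\eqref{eq:dual} and update all hypotheses by~\eqref{eq:update}\;
Let $w_{k+1}$ be the projection of $\bar\mu$ onto $\cB$\;
If $k<T$, branch and optionally prune\;
}
\end{algorithm}

The anchor $w_k$ is fixed before $u_k$ is chosen, so it defines one dynamics model over which a model predictive controller can optimize. Such a controller uses this model several steps into the future. The next result bounds the error of a model that is $N$ steps old, on the features actually visited.

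\begin{corollary}[Prediction over a Planning Horizon]\label{cor:mpc}
Let $a>2$ and set $w_k=0$ for $k\le0$. For every $N\ge1$,
\[
\E\sum_{k=1}^T\|(w_{k-N}-\theta_k)z_k\|^2\le\Big(1+\frac{N^2}{a-2}\Big)U_\kappa(a).
\]
\end{corollary}

For fixed $N$ and $a=3+\sqrt{\log n}$, the right side has the leading term of~\eqref{eq:main}. The planning horizon therefore affects only lower-order terms.

\section{Conclusion}

We determined the leading term of the minimax regret for piecewise-stationary linear decoders under arbitrary feedback. For isotropic noise, we determined the regret against the true dynamics up to a constant per regime, for every symmetric jump set in the decoder ball. All the upper bounds rest on one inequality for the anchored update, which separates the cost of the signal range from the cost of the noise.

\section{Limitations}

The results are theoretical, and we report no experiments. First, the algorithm needs $T$, $B$, $R$ and the noise levels, whereas the mean tracker of~\cite{gafni} needs only the noise level. We also assume that~\eqref{eq:dual} is minimized exactly. Second, the beam bound is exponential in $d\ell$, and the predictor for Theorem~\ref{thm:structured} uses $\kappa$ and is not computationally efficient. Third, we do not determine the second-order term for unequal variances or for the hindsight criterion, whose comparators we restrict to $\cB$. Finally, our bounds concern prediction error and do not establish closed-loop stability.

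\appendices

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:step}}
\begin{proof}
\textbf{(A) A moment bound.} We claim that~\eqref{eq:subg} implies, for $\cF_{k-1}$-measurable $g\in\mathbb{R}^d$ and $\lambda\ge0$,
\begin{equation}\label{eq:moment}
\E\Big[\exp\Big(\frac{\|\epsilon\|^2-\|\epsilon-g\|^2/(1+\lambda)}{2\sigma^2}\Big)\,\Big|\,\cF_{k-1}\Big]\le(1+\lambda)^{s/(2\sigma^2)}.
\end{equation}
Rescale so that $\sigma=1$, and put $t=\lambda/(1+\lambda)$. The exponent is $\frac t2\|\epsilon\|^2+(1-t)\ip{\epsilon}{g}-\frac{1-t}2\|g\|^2$. Write $e^{t\|\epsilon\|^2/2}=\E_\xi e^{\sqrt t\ip{\xi}{\epsilon}}$ with $\xi\sim\cN(0,I)$. Applying~\eqref{eq:subg} and then integrating over $\xi$ bounds the left side by
\[
\prod_{j=1}^d(1-t\sigma_j^2)^{-1/2}\exp\Big(\frac{\sigma_j^2(1-t)^2g_j^2}{2(1-t\sigma_j^2)}-\frac{(1-t)g_j^2}{2}\Big).
\]
Since $\sigma_j^2\le1$, we have $\sigma_j^2(1-t)\le1-t\sigma_j^2$, so each exponential is at most one. Bernoulli's inequality gives $1-t\sigma_j^2\ge(1-t)^{\sigma_j^2}$, which proves~\eqref{eq:moment}.

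Now set
\[
g_r=\mu_rz-\hat\delta,\qquad
N_r=\|\epsilon\|^2-\frac{\|\epsilon-g_r\|^2}{1+z^\top V_r^{-1}z}-b_r,\qquad
X=\sum_rp_re^{N_r/(2\sigma^2)}.
\]
By~\eqref{eq:moment}, $\E[X\mid\cF_{k-1}]\le1$.

\textbf{(B) The change in potential.} Let $Z=-2\sigma^2\log\sum_rp_re^{-q_r/(2\sigma^2)}$. We have
\[
2\sigma^2\log(p_h^+/p_h)=Z-q_h,\qquad F_h(\vartheta)=q_h+\|\vartheta-\mu_h^+\|^2_{V_h^+}.
\]
Since $\vartheta\in\cB$, we also have $\|\vartheta-w\|^2-\|\vartheta-w^+\|^2\ge2\ip{\Delta}{\vartheta-\bar\mu}+\|\Delta\|^2$. Therefore
\begin{align}
D_0&:=\Phi(h,\vartheta)-\Phi^+(h,\vartheta)+b_h+\|\delta-\vartheta z\|^2\notag\\
&\ge Z-2\ip{\Xi}{\vartheta}+2aR^2\ip{\Delta}{\vartheta-\bar\mu}+aR^2\|\Delta\|^2 .\label{eq:D0}
\end{align}
Put $\mathsf K=\sum_rp_r^+\log(p_r^+/p_r)$ and $A_r=\mu_r^+-\mu_r$. Averaging $Z=2\sigma^2\log(p_r^+/p_r)+F_r(\mu_r^+)$ with weights $p_r^+$ gives
\begin{equation}\label{eq:Z}
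Z=2\sigma^2\mathsf K+\sum_rp_r^+\big[\|A_r\|^2_{V_r}+\|\delta-\mu_r^+z\|^2+b_r\big]+2\ip{\Xi}{\bar\mu}.
\end{equation}
Let $v=\Delta z$ and $x_r=\mu_r^+z-\hat\delta=g_r+A_rz$, so that $\sum_rp_r^+x_r=v$. Since $\delta-\hat\delta=\epsilon+\theta z-\hat\delta$,
\[
\|\delta-\mu_r^+z\|^2=\|\delta-\hat\delta\|^2+\|\epsilon-x_r\|^2-\|\epsilon\|^2-2\ip{\theta z-\hat\delta}{x_r}.
\]
Minimizing over $A_r$ shows that
\[
\|A_r\|^2_{V_r}+\|\epsilon-g_r-A_rz\|^2\ge\frac{\|\epsilon-g_r\|^2}{1+z^\top V_r^{-1}z}.
\]
Jensen's inequality gives $\sum_rp_r^+N_r-2\sigma^2\mathsf K\le2\sigma^2\log X$. Substituting these three facts into~\eqref{eq:Z},
\[
Z\ge\|\delta-\hat\delta\|^2-2\sigma^2\log X-2\ip{\theta z-\hat\delta}{v}+2\ip{\Xi}{\bar\mu}.
\]

\textbf{(C) The tilt.} By~\eqref{eq:tilt}, $aR^2\Delta-\Xi=vz^\top$. Hence $\ip{aR^2\Delta-\Xi}{\vartheta-\bar\mu}=\ip{v}{\vartheta z-\hat\delta-v}$, and~\eqref{eq:D0} becomes
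\[
D_0\ge\|\delta-\hat\delta\|^2-2\sigma^2\log X+2\ip{v}{(\vartheta-\theta)z}-2\|v\|^2+aR^2\|\Delta\|^2 .
\]
The lemma follows from $\|v\|\le R\|\Delta\|$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:upper} and Corollary~\ref{cor:mpc}}\label{app:upper}
\begin{proof}
\textbf{(A) A pathwise bound.} Let $\mathcal X=\prod_kX_k$, so that $\E\mathcal X\le1$ and $\E\log\mathcal X\le0$. For $\vartheta\in\cG_\kappa$, put $y_k=(\vartheta_k-\theta_k)z_k$. We show that, simultaneously for all $\vartheta\in\cG_\kappa$,
\begin{equation}\label{eq:path}
\sum_k\big(\|\delta_k-\hat\delta_k\|^2-\|\delta_k-\vartheta_kz_k\|^2\big)\le U_\kappa(a)+2\sigma^2\log\mathcal X+\sum_k\big(2R\|\Delta_k\|\|y_k\|-(a-2)R^2\|\Delta_k\|^2\big).
\end{equation}
Choose $i$ with $2^i\le\kappa+1<2^{i+1}$. Sum Lemma~\ref{lem:step} over $k$, following on each segment of $\vartheta$ the hypothesis of index $i$ born at its start. The potential behaves as follows.
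\begin{itemize}
\item It starts at no more than $2\sigma^2\log2^{i+1}+\ell s+aL^2$, and it ends nonnegative.
\item Within a segment, each branching raises it by $2\sigma^2\log(1/(1-\pi_i))$.
\item At a change of $\vartheta$, it rises by at most $2\sigma^2\log(1/\pi_i)+\ell s+4aL^2$. This uses $P_i\ge p_h^+$ and $\alpha B^2=\ell s$.
\end{itemize}
If $\vartheta$ has $\kappa'\le\kappa$ changes, then
\[
2^{-i-1}\pi_i^{\kappa'}(1-\pi_i)^{T-1-\kappa'}=2^{-i-1}\Big(\frac{2^i}T\Big)^{\kappa'}\Big(1+\frac{2^i}T\Big)^{-(T-1)}\ge\frac{(2n)^{-\kappa}e^{-(\kappa+1)}}{2(\kappa+1)}.
\]
The weights therefore contribute at most $2\kappa\sigma^2\log n+5(\kappa+1)\sigma^2$.

On a segment of length $m$, the matrix determinant lemma and the AM--GM inequality give
\[
\sum b_h=s\log\det\Big(I+\alpha^{-1}\sum z_kz_k^\top\Big)\le\ell s\log\Big(1+\frac{mL^2}{\ell^2s}\Big).
\]
Pad the segmentation to $\kappa+1$ segments with empty ones. By concavity, these bounds sum to at most the first term of $\Lambda_\kappa$. Since $\sigma^2\le\ell s$, we obtain~\eqref{eq:path} with $(\kappa+1)\sigma^2$ to spare.

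\textbf{(B) The true path.} Take $\vartheta=\theta$ in~\eqref{eq:path}. With $Q_0=R^2\sum_k\|\Delta_k\|^2$,
\begin{equation}\label{eq:true}
\Reg_T+(a-2)Q_0\le U_\kappa(a)+2\sigma^2\log\mathcal X .
\end{equation}
Part~1 follows by taking expectations and by Markov's inequality for $\mathcal X$.

\textbf{(C) The hindsight path.} Let $\vartheta$ attain the minimum in $\overline{\Reg}_T$. Maximizing over $\|\Delta_k\|$ in~\eqref{eq:path} gives
\[
\overline{\Reg}_T\le U_\kappa(a)+2\sigma^2\log\mathcal X+\frac1{a-2}\sum_k\|y_k\|^2 .
\]
To bound the last sum, run the algorithm with $a=3$ on the auxiliary stream $\delta_k'=\epsilon_k$, with the same features and true decoder zero. The path $(\vartheta-\theta)/4$ lies in $\cG_{\kappa_2}$, where $\kappa_2=\min(2\kappa,T-1)$. Applying~\eqref{eq:path} to this run and this comparator gives
\[
\Reg_T'+\sum_k\Big(\tfrac12\ip{\epsilon_k}{y_k}-\tfrac18\|y_k\|^2\Big)\le U_{\kappa_2}(3)+2\sigma^2\log\mathcal X'.
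\]
The path $\vartheta$ fits the data at least as well as $\theta$, so $2\sum_k\ip{\epsilon_k}{y_k}\ge\sum_k\|y_k\|^2$. Moreover $\E\,\Reg_T'\ge0$ and $U_{\kappa_2}(3)\le2U_\kappa(3)$. Hence $\E\sum_k\|y_k\|^2\le16U_\kappa(3)\le16U_\kappa(a)$, which proves part~2.

\textbf{(D) The corollary.} Let $S=\sum_k\|(w_k-\theta_k)z_k\|^2$. Projection is nonexpansive, so $\|w_{k+1}-w_k\|\le\|\Delta_k\|$. By the Minkowski and Cauchy--Schwarz inequalities,
\[
\sum_k\|(w_{k-N}-\theta_k)z_k\|^2\le\big(\sqrt S+N\sqrt{Q_0}\big)^2\le\Big(1+\frac{N^2}{a-2}\Big)\big(S+(a-2)Q_0\big).
\]
Take expectations, and use $\E S=\E\,\Reg_T$ and~\eqref{eq:true}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

For lower bounds we average over a random decoder path. By conditioning on its seed and projecting, we may assume that the predictor is deterministic and $\|\hat\delta_k\|\le L$. Its \emph{risk} on a set of steps and rows is the corresponding part of $\E\sum_k\|\hat\delta_k-\theta_kz_k\|^2$. We use three standard facts.
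\begin{itemize}
\item[(F1)] Suppose that under $P$ and $Q$ the data are conditionally Gaussian, with covariance $\Sigma$ and means $f_k$ and $f_k'$ determined by the past. Then $\KL(P\|Q)=\E_P\sum_{k,j}(f_{k,j}-f'_{k,j})^2/(2\sigma_j^2)$.
\item[(F2)] For a random parameter $A$, we have $\E\,\KL(P_A\|Q)=I(A;\text{data})+\KL(\E P_A\|Q)$.
\item[(F3)] For bounded $g>0$, we have $\KL(P\|Q)\ge\E_P\log g-\log\E_Qg$.
\end{itemize}

\begin{proof}
If $n<2$, then $\Lambda_\kappa\le(\kappa+1)(2L^2+2\sigma^2)$ and the claim is trivial. So let $n\ge2$. Put $J=\{j:\sigma_j=\sigma\}$ and assume $1\in J$.

\textbf{(A) The prior.} Use blocks $0,\dots,\kappa$ of length $m=\lfloor n\rfloor$, and keep the decoder fixed on any leftover steps. Let $M=\lfloor m/2\rfloor\ge n/4$. The first $M$ features of each block equal $R\mathbf e_1$. The others cycle through $R\mathbf e_1,\dots,R\mathbf e_\ell$, completing $m_0=\lfloor(m-M)/\ell\rfloor$ cycles. Note that $n\le2\ell(m_0+1)$.

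The decoder of block $i$ is $(-1)^i(B/2)\mathbf e_1\mathbf e_1^\top+A^{(i)}$. All entries of all $A^{(i)}$ are independent and uniform on centered intervals. Entry $(j,c)$ has half-width $B\sigma_j/(4\sqrt{\ell s})$, multiplied by $\varrho=(d\log(en))^{-1/2}$ when $c=1$ and $j\notin J$. This factor keeps the quieter rows from revealing the change. We have $\|A^{(i)}\|\le B/4$, so the decoders lie in $\cB$.

In block $i\ge1$, the previous decoder stays in force for the first $\tau$ steps, where $\tau$ is independent and uniform on $\{0,\dots,M-1\}$. From now on we fix a block and condition on all decoders and data of earlier blocks.

\textbf{(B) The cost of identification.} The $m_0$ cycles observe each entry of row $j$ with an independent Gaussian error of variance $\sigma_j^2/(m_0R^2)$. The information in such an observation is nonnegative, and is at least the differential entropy of the entry minus that of the error. An unscaled entry therefore yields information at least
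\[
\iota=\tfrac12\log_+\frac{m_0L^2}{8\pi e\,\ell s},
\]
and a scaled entry yields at least $\iota-\log(1/\varrho)$. These amounts add over entries by independence. From $n\le2\ell(m_0+1)$ and $\log(1+16\pi e)\le5$ we get
\begin{equation}\label{eq:iota}
2\ell s\,\iota\ge\ell s\log\Big(1+\frac{nL^2}{\ell^2s}\Big)-5\ell s-2L^2 .
\end{equation}

Fix a row $j$, and condition on $\tau$ and on the parameters and noise of all other rows. Apply (F1) and (F2) to row $j$, with the predictions as the means under $Q$. The risk in that row is then at least $2\sigma_j^2\ell\iota$, less $2\sigma_j^2\log(1/\varrho)$ if $j\notin J$. We use this bound for every row in block $0$, and for the rows outside $J$ in later blocks.

\textbf{(C) A test for the change time.} Consider a block $i\ge1$. Let $Y_t$ be $(-1)^i$ times the sum of its first $t$ observations in row $1$, with $Y_0=0$. The increments have mean at most $-L/4$ up to step $\tau$, and at least $L/4$ from step $\tau+1$ to step $M$. Set
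\[
\gamma=\frac{L^2}{32\sigma^2},\qquad \zeta=\frac{L}{4\sigma^2},\qquad D=\lceil2\gamma^{-1}\log(en)\rceil .
\]
Let $\nu$ be the first $t\in[D,M]$ with $Y_t>Y_{t-D}$, and let $\nu=M$ if there is none. Define
\[
g_\tau=\frac1M+\mathbf 1\{\tau<\nu\le\tau+D\}\,\frac{e^{-\zeta Y_\tau}}{\sum_{0\le t<\nu}e^{-\zeta Y_t}} .
\]
For any data, $\sum_{\tau=0}^{M-1}g_\tau\le2$. Also, $g_\tau$ depends only on the first $t_\tau=\min(\tau+D,M)$ steps.

Given $\tau$ and the decoders, a Gaussian tail bound and a union bound show that $\tau<\nu\le\tau+D$ fails with probability at most $Me^{-\gamma D}\le1/n$. When it fails, $1/g_\tau=M$. When it holds, $1/g_\tau\le\sum_{t<M}e^{-\zeta(Y_t-Y_\tau)}$. This sum is always at least one, and its $t$-th term has mean at most $e^{-\gamma|t-\tau|}$. By Jensen's inequality,
\begin{equation}\label{eq:test}
\E\log(1/g_\tau)\le\log(1+2/\gamma)+1 .
\end{equation}

\textbf{(D) The cost of localization.} Condition also on the new parameters in the rows outside $J$, and let $A$ denote those in the rows of $J$. Let $P_{\tau,A}$ be the law of the data of the block. Define a conditionally Gaussian law $Q_\tau$, with covariance $\Sigma$, by these means:
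\begin{itemize}
\item rows in $J$ follow the learner's predictions;
\item the other rows follow the old decoder through step $t_\tau$, and the new decoder afterwards.
\end{itemize}
Define $Q_\infty$ in the same way, with the old decoder throughout. Neither law depends on $A$, and $\E_{Q_\tau}g_\tau=\E_{Q_\infty}g_\tau$.

By (F1), with the expectation over $\tau$ and $A$,
\[
2\sigma^2\,\E\,\KL(P_{\tau,A}\|Q_\tau)\le\text{risk}_J+2\sigma^2\,\frac{Dd\varrho^2L^2}{8\ell s}\le\text{risk}_J+\frac{L^2}4+16\sigma^2 .
\]
Next apply (F2) for each $\tau$, use the information bound of part~(B), and apply (F3) with $g_\tau$. This gives
\[
\E\,\KL(P_{\tau,A}\|Q_\tau)\ge|J|\ell\iota+\E\log g_\tau-\frac1M\sum_{\tau=0}^{M-1}\log\E_{Q_\infty}g_\tau
\ge|J|\ell\iota+\log\frac M2-\log\Big(1+\frac2\gamma\Big)-1 .
\]
The last step uses~\eqref{eq:test}, Jensen's inequality and $\sum_\tau g_\tau\le2$. Since $M\ge n/4$, we conclude that
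\[
\text{risk}_J\ge2\sigma^2|J|\ell\iota+2\sigma^2\log n-2\sigma^2\log\Big(1+\frac{\sigma^2}{L^2}\Big)-31\sigma^2-\frac{L^2}4 .
\]
Add the other rows, sum over the blocks, and apply~\eqref{eq:iota}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:structured}}
\begin{proof}
Write $W=W_n(\cD)$. Constants $C$ depend only on $(d,\ell,\sigma,B,R)$ and may change from line to line.

\textbf{(A) A causal cover.} We construct a finite set $\mathcal A\subseteq\cG_\kappa$ and assign to each admissible path $\theta$ a path $\vartheta\in\mathcal A$, with $\vartheta_k$ determined by $\theta_{1:k}$, such that
\begin{equation}\label{eq:cover}
\sum_k\|\vartheta_k-\theta_k\|^2\le C(\kappa+1),\qquad
\log|\mathcal A|\le\frac{d\ell}2\log n+\kappa\log W+C(\kappa+1).
\end{equation}
First round every $\theta_k$ to the lattice $n^{-1/2}\mathbb{Z}^{d\times\ell}$. The total squared error is at most $(\kappa+1)d\ell/4$. The rounded path has at most $\kappa$ jumps. Each equals $v/\sqrt n$ for some $v\in\mathcal Z':=\mathcal Z_n+\{-1,0,1\}^{d\times\ell}$, and $W':=\sum_{v\in\mathcal Z'}(1+\|v\|^2)\le CW$.

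Next cut time into at most $\kappa+1$ blocks of length $b=2^{\lceil\log_2n\rceil}<2n$. Let $g(i,v)$ be the largest power of two not exceeding
\[
\max\Big\{1,\frac{n}{i(1+\|v\|^2)}\Big\}.
\]
A jump that occurs just after step $t$ belongs to the block containing $t$. If it is the $i$-th jump of that block and equals $v/\sqrt n$, postpone it until just after step $t'$, the least multiple of $g(i,v)$ with $t'\ge t$. Finally, project every value of the resulting path onto $\cB$. This defines $\vartheta$ causally, and we let $\mathcal A$ be the set of all paths so obtained.

Since $g(i,v)$ divides $b$, each postponement alters the path only inside its own block. The Euclidean norm of the alteration, over all steps, is $\|v\|\sqrt{(t'-t)/n}\le i^{-1/2}$. A block with $m$ jumps thus acquires squared error at most $(\sum_{i\le m}i^{-1/2})^2\le4m$. Projection does not increase the distance to $\theta$. This proves the first bound in~\eqref{eq:cover}.

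For the second bound, consider a block with $m\ge1$ jumps. For $i\le m$, the number $g(m,v)$ divides $g(i,v)$. Each label $v$ therefore has at most $b/g(m,v)\le4m(1+\|v\|^2)$ possible times $t'$. The pairs $(v,t')$ of the block form a multiset of size $m$ from an alphabet of size at most $4mW'$, and there are at most $(5eW')^m$ such multisets. The vector of jump counts has at most $\binom{2\kappa+1}{\kappa}\le4^\kappa$ values, and the rounded initial point has at most $Cn^{d\ell/2}$. Multiplying these counts proves~\eqref{eq:cover}.

\textbf{(B) Upper bound.} Run the anchored update with $a=3$, $w_1=0$ and one hypothesis for each $\vartheta^h\in\mathcal A$. Initialize it with $p_h=1/|\mathcal A|$, $\mu_h=\vartheta_1^h$ and $V_h=TI$. In place of branching, add $\vartheta^h_{k+1}-\vartheta^h_k$ to $\mu_h$ after step $k$.

Between steps, only the anchor term of $\Phi(h,\vartheta_k^h)$ changes. It does so at most $\kappa$ times, by at most $12L^2$ each time. Also $\sum_kb_h\le\ell s\log(1+R^2/\ell)$. Summing Lemma~\ref{lem:step} gives, for all $\vartheta\in\mathcal A$ at once,
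\[
\sum_k\big(\|\delta_k-\hat\delta_k\|^2-\|\delta_k-\vartheta_kz_k\|^2\big)\le2\sigma^2\log|\mathcal A|+C(\kappa+1)+2\sigma^2\log\mathcal X+\sum_k\|y_k\|^2,
\]
where $y_k=(\vartheta_k-\theta_k)z_k$. Take $\vartheta$ to be the path assigned to $\theta$. It is predictable, so $\E(\|\delta_k-\vartheta_kz_k\|^2-\|\epsilon_k\|^2)=\E\|y_k\|^2$. The upper bound follows from~\eqref{eq:cover}.

\textbf{(C) A prior that stays in the ball.} Since $W\le Cn^{d\ell/2+1}$, the lower bound is trivial for $n<2\ell$. So let $n\ge2\ell$ and $M=\lfloor n/(2\ell)\rfloor\ge n/(4\ell)$. Use Gaussian noise and features that cycle through $R\mathbf e_1,\dots,R\mathbf e_\ell$. One cycle observes the whole decoder with independent errors of variance $\sigma^2/R^2$. Form $\kappa+1$ blocks of $2M$ cycles.

For $v\in\mathcal Z_n$, choose $u_v\in\cD$ with $\|v-\sqrt n\,u_v\|_\infty\le1/2$, in such a way that $u_{-v}=-u_v$ and $u_0=0$. Let $\omega(v)=(1+\|v\|^2)/W$. Let $\Pi$ be the law $\mathrm{Unif}(\cB)\otimes\omega$ of a pair $(\theta,v)$, conditioned on $\theta+u_v\in\cB$. Since $\|u_v\|\le B$, the set $\cB\cap(\cB-u_v)$ contains a ball of radius $B/2$. The conditioning event thus has probability at least $2^{-d\ell}$.

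The map $(\theta,v)\mapsto(\theta+u_v,-v)$ preserves $\Pi$, so $\theta$ and $\theta+u_v$ have the same law. Draw the decoder of block $0$ from this law. In each later block, given the current decoder $\theta$, draw $v$ from $\Pi(\cdot\mid\theta)$. Jump to $\theta+u_v$ after $\tau$ cycles, where $\tau$ is independent and uniform on $\{0,\dots,M-1\}$. The path is admissible, and $(\theta,v)\sim\Pi$ in each of these blocks.

\textbf{(D) Lower bound.} By (F1) and (F2), the risk in a block is at least $2\sigma^2$ times the information that its data $Y$ carry about its new parameters, given the past. The decoder of block $0$ has density at most $C$, so its differential entropy is at least $-C$. That block therefore yields information at least $\frac{d\ell}2\log n-C$.

In a later block the information is
\[
I(v,\tau;Y\mid\theta)=H(v\mid\theta)+\log M-H(v\mid Y,\theta)-H(\tau\mid v,Y,\theta).
\]
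We bound the three entropies in turn.
\begin{itemize}
\item The divergence of $\Pi$ from $\mathrm{Unif}(\cB)\otimes\omega$ is at most $d\ell\log2$. By the chain rule, $H(v\mid\theta)\ge\log W-\E\log(1+\|v\|^2)-C$.
\item Average the last $M$ cycles, subtract $\theta$, multiply by $\sqrt n$ and round. The result differs from $v$ by an integer matrix with second moment at most $C$. Hence $H(v\mid Y,\theta)\le C$.
\item Given $v$ and $\theta$, let $\mathcal L_t$ be the likelihood of $\tau=t$. Conditional entropy is at most the cross-entropy of the distribution proportional to $\sqrt{\mathcal L_t}$. Given $\tau$, we have $\E\sqrt{\mathcal L_t/\mathcal L_\tau}=\exp(-|t-\tau|R^2\|u_v\|^2/(8\sigma^2))$. These terms sum to at most $\min(M,C/\|u_v\|^2)\le Cn/(1+\|v\|^2)$. By Jensen's inequality, $H(\tau\mid v,Y,\theta)\le\log n-\E\log(1+\|v\|^2)+C$.
\end{itemize}
It follows that $I(v,\tau;Y\mid\theta)\ge\log W-C$. Summing over the blocks completes the proof.
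\end{proof}

\subsection{Proof of Lemma~\ref{lem:beam}}\label{app:beam}
\begin{proof}
Let $T\ge2$, and define
\begin{gather*}
\Psi(h,\vartheta)=2\sigma^2\log(1/p_h)+\|\vartheta-\mu_h\|^2_{V_h}-s\log\det(V_h/\alpha),\\
H_0=\sigma^2+2\sigma^2\log(T+1)+\ell s+\ell s\log\Big(1+\frac{TL^2}{\ell^2s}\Big),\qquad \eta=\frac{\sigma^2}{5H_0\log_2T}.
\end{gather*}

\textbf{(A) The rules.} Hypotheses are born with rank zero. After each branching, apply the following rules within each index $i$. The newborn $h_0$ of that index takes part only as the reference in the first rule.
\begin{itemize}
\item[(P1)] Delete $h$ if $\Psi(h,\vartheta)\ge\Psi(h_0,\vartheta)+\sigma^2$ for all $\vartheta\in\cB$. Checking this is a convex quadratic program.
\item[(P2)] Suppose that $h$ and a younger $h'$ have equal rank, that their values of $\log p$ and of $\log\det V$ each differ by at most $\eta$, and that $\|\mu_h-\mu_{h'}\|_{V_{h'}}\le\eta\sqrt{H_0}$. Delete $h$ and raise the rank of $h'$ by one. Repeat while possible.
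\end{itemize}
A hypothesis of rank $r$ accounts for $2^r$ births, so ranks never exceed $\log_2T$.

We use two observations. First, an update adds $\|\delta-\vartheta z\|^2+2\ip{\Xi}{\vartheta}-Z$ to $\Psi(h,\vartheta)$ for every $h$, and branching adds a constant depending only on the index. So the difference $\Psi(h,\vartheta)-\Psi(h',\vartheta)$ within an index is constant in time. Second, since $p_{h_0}\ge P_i/(T+1)$, for all $\vartheta\in\cB$ we have
\begin{equation}\label{eq:star}
\Psi(h,\vartheta)-\Psi(h_0,\vartheta)\ge\|\vartheta-\mu_h\|^2_{V_h}+2\sigma^2\log(P_i/p_h)+\sigma^2-H_0 .
\end{equation}
The first two terms on the right are nonnegative.

\textbf{(B) Regret.} In Lemma~\ref{lem:step}, the quantity $\Phi-\Phi^++b_h$ is the decrease of $\Psi+aR^2\|\vartheta-w\|^2$. Within a segment with decoder $\vartheta$, we may therefore change the followed hypothesis at a cost equal to the increase in $\Psi$.

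Whenever the followed $h$ satisfies $\Psi(h,\vartheta)\ge\Psi(h_0,\vartheta)+\sigma^2$, move to $h_0$ and gain $\sigma^2$. Otherwise $h$ survives (P1), and~\eqref{eq:star} gives $\|\vartheta-\mu_h\|^2_{V_h}\le H_0$. If (P2) then deletes $h$, move to $h'$ and repeat the test. Since $V_{h'}\preceq V_h$, this move costs at most
\[
2\sigma^2\eta+s\eta+(2\eta+\eta^2)H_0\le5\eta H_0=\sigma^2/\log_2T .
\]
It also raises the rank of the followed hypothesis. So at most $\log_2T$ such moves occur between moves to a newborn, and the net cost per segment is at most $\sigma^2$.

The followed hypothesis is always born within the current segment, so the bound on its final log-determinant is unchanged. The slack left in Appendix~\ref{app:upper} covers the extra cost, and~\eqref{eq:path} still holds.

\textbf{(C) Size.} Group the survivors other than newborns by index, by rank, and by $\log p$ and $\log\det V$ at resolution $\eta$. Every such survivor $h$ has some $\vartheta_h\in\cB$ that violates the inequality in (P1). By~\eqref{eq:star},
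\[
\|\vartheta_h-\mu_h\|^2_{V_h}\le H_0,\qquad 0\le2\sigma^2\log(P_i/p_h)\le H_0 .
\]
Also $0\le s\log\det(V_h/\alpha)\le H_0$. There are thus $(\log T)^{\cO(1)}$ groups.

Let $h_*$ be the youngest member of a group, and let $h$ be another member. At the birth of $h_*$, inequality~\eqref{eq:star} gave $\Psi(h_*,\vartheta_h)\le\Psi(h,\vartheta_h)+H_0$, and this persists. Applying~\eqref{eq:star} to $h_*$ now gives $\|\vartheta_h-\mu_{h_*}\|^2_{V_{h_*}}\le2H_0$. All centers of the group therefore lie within $3\sqrt{H_0}$ of $\mu_{h_*}$ in the $V_{h_*}$-norm.

Within the group, $V_{h_*}\preceq V_h\preceq e^\eta V_{h_*}$. Since (P2) no longer applies, the centers are $\eta\sqrt{H_0}/2$-separated in that norm. Comparing volumes bounds the size of the group by $(1+12/\eta)^{d\ell}$. As $1/\eta=\cO(\log^2T)$, the lemma follows.
\end{proof}

\section{Discussions}\label{app:discussion}

\subsection{Linear Regret of Greedy Tempering}

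The theorem of~\cite{arcade} places no restriction on the beam size $K$. We show that its algorithm can have linear regret for $K=1$, with any fixed changepoint prior $\pi<1/2$, tempering parameter $\beta\in(0,1)$ and prior variance $\tau_0^2$. Take $d=\ell=1$, $z_k=1$, standard Gaussian noise and prior mean zero. Let $T$ be even, with $\theta_k=0$ for $k\le T/2$ and $\theta_k=1$ afterwards.

Until a change is declared, the prediction is $v_k\sum_{t<k}\delta_t$, where $v_k=(\tau_0^{-2}+k-1)^{-1}$. Let $r_k$ be its residual, and let $f_1$ and $f_0$ be the marginal likelihoods with and without tempering. The score in~\cite{arcade} selects a change only if $\pi f_1^2\ge(1-\pi)f_0^2$. Since $\log(f_1/f_0)\le r_k^2v_k/(2\beta^2)$, this requires $r_k^2\ge ck$ for a constant $c>0$.

The noise part of $r_k$ is $\epsilon_k-v_k\sum_{t<k}\epsilon_t$, a centered Gaussian of variance at most $2$. Let $E$ be the event that its modulus is at most $\sqrt{ck}/2$ for all $k\le T$. \v{S}id\'ak's inequality~\cite{sidak} states that $\Pr(\bigcap_k\{|G_k|\le c_k\})\ge\prod_k\Pr(|G_k|\le c_k)$ for every centered Gaussian vector $G$. It gives $\Pr(E)\ge c'$ for some $c'>0$ independent of $T$.

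The deterministic part of $r_k$ is zero for $k\le T/2$ and lies in $[1/2,1]$ afterwards. So for large $T$, no change is declared on $E$. The event $E$ is invariant under $\epsilon\mapsto-\epsilon$, so the cross term between bias and noise has zero mean on it. Hence $\E\,\overline{\Reg}_T\ge\E\,\Reg_T\ge c'T/8$. We make no claim about larger beams.

\begin{thebibliography}{99}
\bibitem{neuralfly} M. O'Connell, G. Shi, X. Shi, K. Azizzadenesheli, A. Anandkumar, Y. Yue, and S.-J. Chung, ``Neural-Fly enables rapid learning for agile flight in strong winds,'' \emph{Science Robotics}, vol.~7, 2022.
\bibitem{arcade} R. D. Yadav, A. Das, H. Song, S. Kaski, and W. Pan, ``ARCADE: Adaptive robot control with online changepoint-aware Bayesian dynamics learning,'' arXiv:2512.14331, 2025.
\bibitem{adams} R. P. Adams and D. J. C. MacKay, ``Bayesian online changepoint detection,'' arXiv:0710.3742, 2007.
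\bibitem{fearnhead} P. Fearnhead and Z. Liu, ``On-line inference for multiple changepoint problems,'' \emph{J. R. Stat. Soc. B}, vol.~69, 2007.
\bibitem{li} A. Li, A. Boyd, P. Smyth, and S. Mandt, ``Detecting and adapting to irregular distribution shifts in Bayesian online learning,'' in \emph{NeurIPS}, 2021.
\bibitem{kozat} S. S. Kozat and A. C. Singer, ``Universal switching linear least squares prediction,'' \emph{IEEE Trans. Signal Process.}, vol.~56, 2008.
\bibitem{hazan} E. Hazan and C. Seshadhri, ``Efficient learning algorithms for changing environments,'' in \emph{ICML}, 2009.
\bibitem{gyorgy} A. Gy\"orgy, T. Linder, and G. Lugosi, ``Efficient tracking of large classes of experts,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, 2012.
\bibitem{gafni} T. Gafni, G. Iyengar, and A. Zeevi, ``The cost of learning under multiple change points,'' in \emph{ICML}, 2026, arXiv:2602.11406.
\bibitem{madhu} A. Ch. Madhusudanarao and R. Singh, ``Logarithmic regret via passive change detection in piecewise-stationary self-tuning regulation,'' arXiv:2610.10250, 2026.
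\bibitem{merhav} N. Merhav, ``On the minimum description length principle for sources with piecewise constant parameters,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, 1993.
\bibitem{shamir} G. I. Shamir and N. Merhav, ``Low-complexity sequential lossless coding for piecewise-stationary memoryless sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~45, 1999.
\bibitem{duncan} T. E. Duncan, ``On the calculation of mutual information,'' \emph{SIAM J. Appl. Math.}, vol.~19, 1970.
\bibitem{no} A. No and T. Weissman, ``Minimax filtering regret via relations between information and estimation,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.
\bibitem{juditsky} A. Juditsky, P. Rigollet, and A. B. Tsybakov, ``Learning by mirror averaging,'' \emph{Ann. Statist.}, vol.~36, 2008.
\bibitem{dai} D. Dai, P. Rigollet, and T. Zhang, ``Deviation optimal learning using greedy $Q$-aggregation,'' \emph{Ann. Statist.}, vol.~40, 2012.
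\bibitem{herbster} M. Herbster and M. K. Warmuth, ``Tracking the best linear predictor,'' \emph{J. Mach. Learn. Res.}, vol.~1, 2001.
\bibitem{vovk} V. Vovk, ``Derandomizing stochastic prediction strategies,'' \emph{Mach. Learn.}, vol.~35, 1999.
\bibitem{hsu} D. Hsu, S. M. Kakade, and T. Zhang, ``A tail inequality for quadratic forms of subgaussian random vectors,'' \emph{Electron. Commun. Probab.}, vol.~17, 2012.
\bibitem{yangbarron} Y. Yang and A. Barron, ``Information-theoretic determination of minimax rates of convergence,'' \emph{Ann. Statist.}, vol.~27, 1999.
\bibitem{maidstone} R. Maidstone, T. Hocking, G. Rigaill, and P. Fearnhead, ``On optimal multiple changepoint algorithms for large data,'' \emph{Stat. Comput.}, vol.~27, 2017.
\bibitem{bentley} J. L. Bentley and J. B. Saxe, ``Decomposable searching problems I: Static-to-dynamic transformation,'' \emph{J. Algorithms}, vol.~1, 1980.
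\bibitem{bagel} Z. Yang, P. Fearnhead, and D. Grose, ``Bagel: A fast Bayesian online changepoint detection algorithm for linear models via posterior merging,'' arXiv:2611.03230, 2026.
\bibitem{sidak} Z. \v{S}id\'ak, ``Rectangular confidence regions for the means of multivariate normal distributions,'' \emph{J. Amer. Statist. Assoc.}, vol.~62, 1967.
\end{thebibliography}

\end{document}
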